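# THE DEGREE OF POLYNOMIAL CURVES THAT REVEAL THE ABSENCE OF A LOCAL MINIMUM

Claude

*Autonomous unpublished manuscript*

If a stationary point of a real polynomial is not a local minimum, the polynomial decreases along some polynomial curve leaving that point. We study the least degree of such a curve. For polynomials of degree $d$ in $n$ variables with Milnor number $\mu$, it is at most $\frac{n-1}{2n}\mu+O(d^{n-1})$, and the coefficient $\frac{n-1}{2n}$ cannot be reduced. Its largest value has order $d^n$. For two variables the bound is $\lceil k^2/2\rceil+1$, where $k$ is the largest degree of an irreducible factor. For every even $k$ this bound is attained by a sum of two quasi-homogeneous forms. We also obtain a polynomial curve selection lemma of optimal order for systems of strict inequalities.

## 1. INTRODUCTION

This paper takes up the method of substituting polynomials with undetermined coefficients proposed by Nefedov [1]. Let $p(x)$ be a real polynomial in $n$ variables with $p(0)=0$, $p'(0)=0$. When the matrix $p''(0)$ is positive semidefinite and singular, it does not tell us whether $0$ is a local minimum. The method looks for a polynomial curve $x(t)$, $x(0)=0$, such that

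$$p(x(t))=g_0t^\sigma+o(t^\sigma),\qquad g_0<0. \tag{1.1}$$

We call this a *descent curve*. One exists exactly when $0$ is not a local minimum (for $n=2$ see [1, Assertion 8]). No bound on its degree is given in [1], so an unsuccessful search proves nothing. We ask how large the least degree $D(p)$ of a descent curve can be.

For example, let $p(x,y)=(y-x^2)(y-x^2-y^2)$. The construction of [1, Section 6] gives $x=t$, $y=t^2+t^5$, and any descent curve in which $x(t)$ is a monomial has degree at least 4. Yet the cubic curve

$$x=t+2t^2-2t^3,\qquad y=t^2+4t^3$$

gives $p=-8t^9+o(t^9)$. Thus $D(p)$ cannot be found by truncating a Puiseux expansion. The parametrization has to be chosen as well.

Ahmadi and Zhang [2] showed that descent parabolas suffice for cubic polynomials. For arbitrary degree one can use the quantitative curve selection lemmas of Jelonek and Kurdyka [3] and of Basu and Roy [4]. The latter gives an algebraic curve of degree $O(d)^{4n+3}$ entering any semialgebraic set described by polynomials of degree $d$. In the related problem of the Łojasiewicz exponent at an isolated real zero, bounds of order $d^n$ are due to Gwoździewicz [5] and Kollár [6]. These results do not give lower bounds for $D(p)$ or account for the choice of parametrization, and we know of no earlier sharp estimate of $D(p)$ beyond the cubic case.

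Section 2 contains lower bounds. In particular, a quartic may require degree greater than $2^{n-1}$. Section 3 gives an upper bound in terms of the Milnor number $\mu$ with the same leading term $\frac{n-1}{2n}\mu$ as the lower bound. It supplies a stopping rule for the method of [1]. Section 4 gives exact bounds for two variables. In Section 5 we show that a set defined by any number of strict inequalities of degree $k$ can be entered by a polynomial curve of degree at most $(2k-1)^n$. For these sets this replaces the exponent $4n+3$ of [4] by the optimal exponent $n$.

Several ideas are borrowed. Curves of conditional extrema are a standard tool [5]–[7], and the argument of Section 5 is modelled on [6]. The Wronskian in Assertion 1 is the one familiar from the Mason–Stothers theorem. Lowering the degree by a change of parameter comes from geometric approximation of curves, where it was studied by Rababah [8] and by Höllig and Koch [9]; for the plane see also [10], [11]. Those works concern regular curves. Our arcs may be singular and may have arbitrary inflections, so we prove the statements we need. Assertion 4 uses the description of Davenport–Zannier polynomials by weighted trees [12].

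## 2. PROBLEM STATEMENT. POLYNOMIALS WITHOUT DESCENT CURVES OF SMALL DEGREE

Throughout, $n\ge2$. We consider real polynomials $p(x_1,\dots,x_n)$ such that

$$\deg p\le d,\quad p(0)=0,\quad p'(0)=0,\quad 0\text{ is not a local minimum of }p. \tag{2.1}$$

An *arc* is a nonconstant real analytic germ $\gamma(s)$ with $\gamma(0)=0$. It *enters* a set if it lies in that set for all small $s>0$. A *polynomial curve* is an arc with polynomial coordinates, and its degree is the largest of their degrees. Thus $D(p)$ is the least degree of a polynomial curve entering $\{p<0\}$. We write $\operatorname{ord}$ for the order of vanishing at zero. The *Milnor number* is

$$\mu=\dim_{\mathbb C}\mathbb C\{x\}/(\partial p/\partial x_1,\dots,\partial p/\partial x_n)\le\infty .$$

We use the following standard facts.

1) A semialgebraic set having $0$ as a limit point is entered by an arc [13, Section 8.1].

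2) The number of isolated complex solutions of a square polynomial system is at most its Bézout number, ordinary or bihomogeneous [14, Section 8.4].

3) If $\mu<\infty$, a small analytic deformation of the map $p'$ has at most $\mu$ zeros near $0$. Adding terms of higher weight to a quasi-homogeneous form with finite Milnor number does not change that number [15, Sections 5, 12].

**Assertion 1.** Let $k\ge2$. A polynomial curve entering the set

$$x_2\ne x_1^k,\qquad |x_{i+1}-x_i^k|<|x_n|^k,\quad i=1,\dots,n-1, \tag{2.2}$$

has degree $D\ge(k^n+1)/2$.

**Proof.** Put $e_i=\operatorname{ord}x_i(t)$ and $w=x_2-x_1^k$. By (2.2), $e_n<\infty$ and $\operatorname{ord}(x_{i+1}-x_i^k)\ge ke_n>e_n$. Descending induction gives $e_{i+1}=ke_i$ for all $i$. Hence $\omega=\operatorname{ord}w$ is finite and $\omega\ge k^ne_1>ke_1$. The polynomial

$$x_1x_2'-kx_1'x_2=x_1w'-kx_1'w$$

has degree at most $2D-1$, as the left side shows. The lowest terms on the right do not cancel, since $\omega\ne ke_1$. So the polynomial is nonzero and has order $e_1+\omega-1\ge k^n$. ∎

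**Theorem 1.** For $k\ge2$ the polynomial

$$q_{n,k}=(x_2-x_1^k)(x_2-x_1^k-x_n^k)+\sum_{i=2}^{n-1}(x_{i+1}-x_i^k)^2$$

satisfies (2.1) with $d=2k$, and $D(q_{n,k})\ge(k^n+1)/2$.

**Proof.** By the implicit function theorem, the equations $x_2-x_1^k=x_n^k/2$ and $x_{i+1}=x_i^k$, $2\le i<n$, define an arc parametrized by $x_1$. On it $x_n\not\equiv0$ and $q_{n,k}=-x_n^{2k}/4$, so (2.1) holds. The product in $q_{n,k}$ is always at least $-x_n^{2k}/4$, and it is negative only when $x_2-x_1^k$ lies strictly between $0$ and $x_n^k$. Therefore $q_{n,k}<0$ implies (2.2). ∎

The next bound takes the Milnor number into account. Note that the permitted values of $\mu$ reach order $d^n$.

**Theorem 2.** Let $d\ge4$, $k=\lfloor d/2\rfloor$, and let $\mu$ be odd with $3\le\mu\le2\binom{n+k-2}{n}+1$. There is a polynomial satisfying (2.1), with Milnor number $\mu$, for which

$$D(p)\ge\frac{n-1}{2n}(\mu-1).$$

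**Proof.** Write $\mu=2L-1$. Let $\Phi$ be the space of tuples $\varphi=(\varphi_2,\dots,\varphi_n)$ of real polynomials in $s$ of degree less than $L$ vanishing at zero. Its dimension is $(n-1)(L-1)$. Let $V$ be the space of polynomials in $x$ of degree at most $k-2$, so that $\dim V\ge L-1$. Call $\varphi$ *suitable* if the map

$$V\to\mathbb R[s]/(s^{L-1}),\qquad v\mapsto v(s,\varphi(s)),$$

is onto. This is a Zariski open condition.

Suitable tuples exist. Indeed, take $\varphi_i\equiv(1+s)^{k^{i-1}}-1 \pmod{s^L}$. The basis elements $\prod(1+x_i)^{\alpha_i}$ of $V$ are sent to powers of $1+s$ with distinct exponents. Any $L-1$ such powers are independent modulo $s^{L-1}$, by the Vandermonde determinant.

For a suitable $\varphi$ choose $v,v_2,\dots,v_n\in V$ such that, modulo $s^{L+1}$,

$$s^2v(s,\varphi(s))\equiv s^L,\qquad s^2v_i(s,\varphi(s))\equiv\varphi_i(s)-\varphi_i'(0)s,$$

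and put

$$p=\sum_{i=2}^n\bigl(x_i-\varphi_i'(0)x_1-x_1^2v_i\bigr)^2-(x_1^2v)^2.$$

Then $\deg p\le 2k$. Give the local coordinates $s=x_1$ and $w_i=x_i-\varphi_i(x_1)$ the weights $1$ and $L$. In these coordinates

$$p=\sum w_i^2-s^{2L}+\text{terms of weight greater than }2L.$$

Thus (2.1) holds and the Milnor number is $2L-1$. The remainder is $o(|w|^2+s^{2L})$, so near zero $p<0$ implies $|w|<2|s|^L$. Every descent curve therefore satisfies

$$x_1\not\equiv0,\qquad \operatorname{ord}\bigl(x_i-\varphi_i(x_1)\bigr)\ge L\operatorname{ord}x_1,\quad i=2,\dots,n. \tag{2.3}$$

Let $D$ be the largest integer with $nD<(n-1)(L-1)$. The pairs $(x(t),\varphi)$ satisfying (2.3) with $\deg x(t)\le D$ form a semialgebraic set. A given curve satisfies (2.3) for at most one $\varphi\in\Phi$, so this set has dimension at most $nD<\dim\Phi$. Its projection to $\Phi$ misses some suitable $\varphi$, and for the corresponding polynomial $D(p)>D$. ∎

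## 3. METHOD OF CHANGE OF PARAMETER. THE UPPER BOUND

For an arc $\gamma$, denote by $a(\gamma)$ and $b(\gamma)$ the least and the greatest finite value of $\operatorname{ord}\langle v,\gamma(s)\rangle$, $v\in\mathbb R^n$. We first show that raising the degree by $(n-1)j$ gains $nj$ orders of accuracy.

**Lemma 1.** For every arc $\gamma$ in $\mathbb R^n$ and every integer $j\ge1$, there are a polynomial curve $x(t)$ of degree at most $b(\gamma)+(n-1)j$ and an analytic function $\tau(t)$, $\tau(0)=0$, $\tau'(0)>0$, such that

$$x(t)=\gamma(\tau(t))+O\bigl(t^{a(\gamma)+nj}\bigr).$$

**Proof.** After a linear change of coordinates, $\gamma_i=s^{a_i}h_i(s)$ with $h_i(0)=1$ for $i\le r$, and $\gamma_i=0$ for $i>r$. Here $a(\gamma)=a_1<\dots<a_r=b(\gamma)$. We look for $\tau$ in the form

$$\tau=\varepsilon t\exp(t^j+\eta(t)),\qquad \eta=\sum_{l=0}^{n-1}\sum_{e=1}^{j-1}\eta_{le}t^{lj+e}.$$

Then $\gamma_i(\tau)=(\varepsilon t)^{a_i}F_i$, where $F_i=\exp\bigl(a_i(t^j+\eta)\bigr)h_i(\tau)$. We require the coefficient of $t^{(n-1)j+e}$ in $F_i$ to vanish for $1\le i\le r$, $1\le e<j$.

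These equations hold at $\varepsilon=0$, $\eta=0$, where $F_i=\exp(a_it^j)$. At that point the differential with respect to $\eta$ of the equation numbered $(i,e)$ is

$$\sum_{l=0}^{n-1}\frac{a_i^{\,n-l}}{(n-1-l)!}\,d\eta_{le}.$$

For each $e$ this is a Vandermonde block of rank $r$, and different blocks involve different unknowns. By the implicit function theorem, the equations have a real solution for small $\varepsilon>0$. It remains to take for $x_i$ the product of $(\varepsilon t)^{a_i}$ and the Taylor polynomial of $F_i$ of degree $(n-1)j$, and to put $x_i=0$ for $i>r$. ∎

To choose the arc we need a statement on general position.

**Assertion 2.** Let $V$ be a complex quasi-affine variety, possibly reducible, of dimension at most $n+1$. Let $\xi,\zeta:V\to\mathbb C^n$ be regular maps, with $\xi$ nowhere zero. For all symmetric matrices $H$ outside a proper algebraic subset, the set $\{\zeta=H\xi\}$ has dimension at most 1. In particular, $H$ can be taken real and positive definite.

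**Proof.** At each point of $V$ the equation imposes $n$ independent linear conditions on $H$. So the dimension of the set of all pairs (point, matrix) satisfying it exceeds the dimension of the space of symmetric matrices by at most 1. Apply the theorem on the dimension of fibres. ∎

We shall also use the fact that an arc entering a set can be taken *injective on a small complex disc*. To arrange this, change the parameter so that one coordinate is $\pm s^a$, and divide all exponents occurring in the arc by their greatest common divisor.

Put $\mu_*=\min\{\mu,(d-1)^n\}$.

**Assertion 3.** Let $p$ satisfy (2.1), and let $p''(0)$ be positive semidefinite. After a real linear change of variables there is an arc $\gamma$ entering $\{p<0\}$ on which $p'(\gamma(s))=\lambda(s)\gamma(s)$, where $\lambda$ is analytic and

$$\operatorname{ord}p(\gamma(s))<2a(\gamma)+\mu_*,\qquad b(\gamma)\le d^{n-1}. \tag{3.1}$$

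**Proof.** Apply Assertion 2 to $V=\{(x,\lambda):x\ne0,\ \lambda\ne0\}$, $\xi=\lambda x$, $\zeta=p'(x)$. Pass to coordinates in which the quadratic form $\langle Hx,x\rangle$ is $|x|^2$. Then

$$Z=\{(x,\lambda)\in\mathbb C^{n+1}:x\ne0,\ \lambda\ne0,\ p'(x)=\lambda x\}$$

has dimension at most 1.

Minimizing $p$ on small spheres gives points arbitrarily close to $0$ at which $p<0$ and $p'(x)$ is proportional to $x$. Let $\gamma$ be an arc entering the set of such points, injective on a complex disc. The factor of proportionality $\lambda(s)$ is meromorphic. Put $a=a(\gamma)$ and $\sigma=\operatorname{ord}p(\gamma)$. Since $p\ge-C|x|^3$ near zero, $\sigma\ge3a$. The identity $(p\circ\gamma)'=\lambda\langle\gamma,\gamma'\rangle$ gives

$$e:=\operatorname{ord}\lambda=\sigma-2a>0.$$

For small $c\ne0$ the system $p'(x)=cx$ has finitely many complex solutions, since $\dim Z\le1$. Among them are $0$ and the $e$ distinct points $\gamma(s)$ with $\lambda(s)=c$, all tending to zero with $c$. Facts 2) and 3) give $e+1\le\mu_*$. This is the first inequality in (3.1).

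Now let $\langle v,\gamma(s)\rangle$ have finite order $b$. For small $c\ne0$, the hyperplane $\langle v,x\rangle=c$ contains $b$ distinct points $\gamma(s)$. They satisfy

$$c\,p'(x)-\langle v,p'(x)\rangle x=0. \tag{3.2}$$

On the hyperplane the left side is orthogonal to $v$. So (3.2) amounts to $n-1$ equations of degree at most $d$ in $n-1$ unknowns. Solutions with $\langle v,p'(x)\rangle\ne0$ come from $Z\cap\{\langle v,x\rangle=c\}$, which is finite for all but finitely many $c$. Our $b$ points are of this kind, so they are isolated solutions, and $b\le d^{n-1}$. ∎

**Theorem 3.** Every polynomial satisfying (2.1) has

$$D(p)\le(n-1)\left\lceil\frac{\mu_*}{2n}\right\rceil+d^{n-1}. \tag{3.3}$$

A descent curve of degree at most this bound can be chosen with $\sigma<\mu_*+2d^{n-1}$ in (1.1).

**Proof.** If $p''(0)$ has a negative eigenvalue, a ray will do. Otherwise take $\gamma$ from Assertion 3, and put $a=a(\gamma)$, $\sigma=\operatorname{ord}p(\gamma)$. Apply Lemma 1 with $j=\lceil\mu_*/(2n)\rceil$. The degree of the resulting curve $x(t)$ is within the bound (3.3).

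We compare $x(t)$ with the point of $\gamma$ on the same sphere. For $s\ge0$ we have $|\gamma(s)|=\rho(s)^a$, where $\rho$ is analytic and $\rho'(0)>0$. For small $t>0$ define $s(t)>0$ by $|\gamma(s(t))|=|x(t)|$. Since $|x(t)|=|\gamma(\tau(t))|(1+O(t^{nj}))$, we have $s(t)=\tau(t)+O(t^{1+nj})$. Hence, for $z=\gamma(s(t))$,

$$\Delta:=x(t)-z=O(t^{a+nj}).$$

The equality $|z+\Delta|=|z|$ gives $\langle z,\Delta\rangle=-|\Delta|^2/2$. Consequently

$$p(x(t))=p(z)+\lambda(s(t))\langle z,\Delta\rangle+O(|\Delta|^2)=p(z)+O(t^{2a+2nj}).$$

The term $p(z)$ is negative and has order $\sigma<2a+\mu_*\le2a+2nj$. This proves (1.1). The bound on $\sigma$ follows from $a\le b(\gamma)\le d^{n-1}$. ∎

Comparing this with Section 2, we obtain

**Corollary 1.** For $d,\mu$ as in Theorem 2, the largest value of $D(p)$ among polynomials (2.1) with Milnor number $\mu$ equals

$$\frac{n-1}{2n}(\mu-1)+R,\qquad 0\le R\le d^{n-1}+n-1.$$

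For $d\ge4$, its largest value among all polynomials (2.1) lies between $\frac12\lfloor d/2\rfloor^n$ and $\frac{n-1}{2n}(d-1)^n+d^{n-1}+n-1$.

**Remark 1.** A term of order $d^{n-1}$ is needed in (3.3). Let $k\ge2$, $L=k^{n-1}$ and $p=\sum_{i<n}w_i^2-x_n^2/4$, where $w_i=x_{i+1}-x_i^k$. With weight $1$ for $x_1$ and $L$ for the $w_i$, the main form is $\sum w_i^2-(w_{n-1}+x_1^L)^2/4$, so $\mu=2L-1$. On a descent curve $|w_i|<|x_n|/2$, which gives $\operatorname{ord}x_n=L\operatorname{ord}x_1$ by descending induction. Thus $D(p)\ge L>\frac{n-1}{2n}\mu+L/n$.

## 4. THE CASE OF TWO VARIABLES

For $n=2$ we can replace Lemma 1 by a more precise statement. We begin with a polynomial approximation of the quasi-homogeneous curve $y^a=x^b$.

**Assertion 4.** Let $0<a<b$ and $u>v\ge0$ be integers. There are coprime real polynomials $P,Q$ of degrees exactly $u,v$ such that $P(0)=Q(0)=1$ and $P^b/Q^a=1+O(t^{u+v})$.

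**Proof.** We use Riemann's existence theorem in the following form [16, Chapters 1, 2]. Every connected bipartite graph on the oriented sphere is isomorphic to $R^{-1}([0,1])$ for a rational function $R$ ramified only over $0,1,\infty$, and isomorphisms of such graphs are induced by Möbius maps. We interchange the values $1$ and $\infty$. Then the black vertices are the zeros of $R$ and the white vertices are its poles, with multiplicities equal to their degrees. A face with $2m$ sides contains one zero of $R-1$, of multiplicity $m$.

Place $u$ black vertices evenly on a circle and join them to a white vertex at its centre. To each of $v$ consecutive black vertices attach a white leaf, pointing radially outwards. This is a tree with $u+v$ edges and an axis of symmetry. Replace the edge of each white leaf by $a$ parallel edges. Replace each spoke by $b-a$ or $b$ parallel edges, so that all black vertices have degree $b$. The outer face still has $2(u+v)$ sides.

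Choose the coordinate $t$ so that the central vertex is at $\infty$ and the zero of $R-1$ in the outer face is at $0$. Then $R=P^b/Q^a$, where $P,Q$ have all the required properties except possibly being real.

The reflection of the graph preserves the central vertex and the outer face. Hence $\overline{R(\bar t)}=R(\kappa t)$ for some $\kappa\ne0$. Comparing the moduli of the zeros gives $|\kappa|=1$. If $\omega^2=\kappa$, the function $R(\omega t)$ is real, and therefore so are $P(\omega t)$ and $Q(\omega t)$. ∎

**Example 1.** For $(a,b,u,v)=(1,2,2,1)$ one can take $P=1+2t-2t^2$ and $Q=1+4t$. The cubic curve of the Introduction is $(tP,t^2Q)$.

**Lemma 2.** Let $0<a<b\le D$ be integers and let $\theta(s)$ be a real analytic function of order $b$. There are a polynomial curve $(x(t),y(t))$ of degree at most $D$ and an analytic function $\tau(t)$, $\tau(0)=0$, $\tau'(0)>0$, such that

$$x=\tau^a,\qquad y=\theta(\tau)+O(t^{2D-a}).$$

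**Proof.** Write $\theta=cs^bh(s)$ with $h(0)=1$, and put $u=D-a$, $v=D-b$. For real polynomials $P,Q$ of degrees at most $u,v$ with constant terms 1, consider the equation

$$\log Q-\frac ba\log P-\log h(\varepsilon tP^{1/a})\equiv0\pmod{t^{u+v}}. \tag{4.1}$$

At $\varepsilon=0$ it is solved by the pair from Assertion 4. At that solution, the derivative of the left side in the direction $(tA,tB)$, where $\deg A<u$ and $\deg B<v$, is

$$\frac{t\,(aPB-bQA)}{aPQ}.$$

Since $P,Q$ are coprime and have degrees exactly $u,v$, the expression $aPB-bQA$ runs through all polynomials of degree less than $u+v$. So the derivative maps onto $t\mathbb R[t]/(t^{u+v})$, and (4.1) has a real solution for small $\varepsilon>0$. For this solution take

$$\tau=\varepsilon tP^{1/a},\qquad x=(\varepsilon t)^aP,\qquad y=c(\varepsilon t)^bQ.$$

Then $y-\theta(\tau)$ has order at least $b+u+v=2D-a$. ∎

Now let $f(x,y)$ be a nonzero real polynomial with $f(0,0)=0$, all of whose irreducible factors have degree at most $k$. The real half-branches of $f=0$ divide a small punctured disc into *sectors*. A sector that is not entered by a ray lies between two half-branches with a common tangent ray. After a rotation it has the form

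$$W=\{x>0,\ \varphi_1(x)<y<\varphi_2(x)\}, \tag{4.2}$$

where $\varphi_1,\varphi_2$ are real Puiseux series with all exponents greater than 1.

Let $C_i$ be the complex branch containing the graph of $\varphi_i$. Its multiplicity $m_i$ is the least common denominator of the exponents of $\varphi_i$, and $m_i=1$ if $\varphi_i=0$. Intersecting $C_i$ with the axis $y=0$ gives

$$m_i\operatorname{ord}\varphi_i\le k\quad\text{if }\varphi_i\ne0. \tag{4.3}$$

For the formulas on plane branches used below, see [17].

Let $a,\ell$ be positive integers and $\theta$ a real polynomial. Call the triple $(a,\theta,\ell)$ *admissible* if $a<\operatorname{ord}\theta\le k$ and every arc $(s^a,\theta(s)+O(s^{\ell+1}))$ enters $W$. By Lemma 2, an admissible triple gives a polynomial curve entering $W$ of degree at most

$$\max\bigl\{k,\ \lceil(a+\ell+1)/2\rceil\bigr\}. \tag{4.4}$$

**Assertion 5.** Let a set (4.2) be bounded by distinct branches $C_1,C_2$ satisfying (4.3), and let $I$ be their intersection multiplicity. Then there is an admissible triple with $a+\ell\le I+1$.

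**Proof.** Let $\lambda=\operatorname{ord}(\varphi_2-\varphi_1)$. Let $\psi$ be the sum of the terms with exponents less than $\lambda$, which are common to the two series, and put $\lambda_i=\operatorname{ord}(\varphi_i-\psi)$. Reflecting in the $x$-axis if necessary, assume that $\lambda=\lambda_2\le\lambda_1\le\infty$.

For every finite $\rho\in[\lambda,\lambda_1]$ there is $c\ne0$ such that, for small $x>0$,

$$\varphi_1<\psi+(c+o(1))x^\rho<\varphi_2. \tag{4.5}$$

Indeed, if $\lambda_1=\lambda$, take $c$ strictly between the two coefficients of $x^\lambda$. Otherwise the leading coefficient of $\varphi_2-\psi$ is positive, and we take $c>0$ small if $\rho=\lambda$ and large if $\rho>\lambda$.

Recall that $I=m_1\sum\operatorname{ord}(\varphi_1-\tilde\varphi_2)$, where $\tilde\varphi_2$ runs through the $m_2$ conjugates of $\varphi_2$. There are two cases.

1) If $m_2=1$, put $a=1$ and $\ell=\lambda$. Then $\ell\le m_1\lambda=I$.

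2) If $m_2\ge2$, put $a=m_1$ and $\ell=\lceil a\lambda\rceil$. Then $I\ge a(\lambda+1)>a+\ell-1$. Moreover $\ell\le a\lambda_1$, since $a\lambda_1$ is an integer or infinite.

In both cases $a+\ell\le I+1$, and (4.5) applies with $\rho=\ell/a$. Put $\theta=\psi(s^a)+cs^\ell$. This is a polynomial of order $b>a$, and it remains to check that $b\le k$.

If $\psi\ne0$, then $b=a\operatorname{ord}\psi$ with $a\in\{m_1,m_2\}$, and (4.3) applies. If $\psi=0$ and $a=1$, then $b=\lceil\lambda\rceil\le m_2\lambda_2\le k$. If $\psi=0$ and $a>1$, then $\varphi_1\ne0$ and $b\le m_1\lambda_1\le k$. ∎

**Assertion 6.** Every sector of $f$ is entered by a polynomial curve of degree at most $\lceil k^2/2\rceil+1$. If $f$ has finite Milnor number $\mu$, it is also entered by one of degree at most $\max\{k,\lfloor\mu/4\rfloor+2\}$.

**Proof.** We may assume that the sector has the form (4.2). Let $f_1,f_2$ be irreducible factors of $f$ vanishing on its two sides. If they are proportional, Rolle's theorem gives a half-branch of $\partial f_1/\partial y=0$ inside $W$. We then replace $\varphi_2$ by this half-branch and $f_2$ by $\partial f_1/\partial y$. In either case $f_1,f_2$ are coprime and have degree at most $k$. So the branches are distinct and $I\le k^2$. Assertion 5 and (4.4) give the first bound.

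For the second bound we return to the original sector. Since $\lceil(\mu+5)/4\rceil=\lfloor\mu/4\rfloor+2$, it suffices to find an admissible triple with $2(a+\ell)\le\mu+3$. We use the formula $\mu(gh)=\mu(g)+\mu(h)+2I(g,h)-1$ for coprime reduced germs. It shows that $\mu\ge\mu(C_1)$, and that $\mu\ge2I-1$ if $C_1\ne C_2$. In the latter case Assertion 5 gives the triple.

Suppose that $C_1=C_2$. Then the sides of $W$ are the two halves of a real primitive parametrization $(s^m,Y(s))$ with $m$ even. Let $\beta$ be the least odd exponent in $Y$, and let $\theta(s^2)$ be the sum of the preceding terms. Put $a=m/2$ and $\ell=(\beta-1)/2$. The sides are

$$y=\theta(x^{1/a})\pm cx^{\beta/m}+o(x^{\beta/m}),\qquad c>0.$$

Here $\theta\ne0$, because no ray enters $W$. Since $(\ell+1)/a>\beta/m$, the triple is admissible by (4.3). Finally,

$$\mu(C_1)=\sum_{\zeta^m=1,\ \zeta\ne1}\operatorname{ord}\bigl(Y(s)-Y(\zeta s)\bigr)-m+1\ge\beta+(m-2)m-m+1\ge\beta+m-3.$$

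Hence $2(a+\ell)=m+\beta-1\le\mu+2$. ∎

**Theorem 4.** Let $p(x,y)$ satisfy (2.1), and let its irreducible factors have degree at most $k$. Then

$$D(p)\le\lceil k^2/2\rceil+1,$$

and, if $\mu<\infty$,

$$D(p)\le\max\{k,\lfloor\mu/4\rfloor+2\}.$$

For every even $k$, both inequalities become equalities for the following sum of two $(1,k)$-quasi-homogeneous forms:

$$q_{2,k}=(y-x^k)^2-y^k(y-x^k).$$

**Proof.** Apply Assertion 6 to a sector in which $p<0$. The polynomial $q_{2,k}$ is a product of two factors of degree $k$. They define smooth branches with intersection multiplicity $k^2$, so $\mu=2k^2-1$. For even $k$ both upper bounds equal $k^2/2+1$, and Theorem 1 gives $D(q_{2,k})\ge k^2/2+1$. ∎

## 5. THE CASE OF A SYSTEM OF STRICT INEQUALITIES

In problems with constraints, one looks for a curve along which several polynomials are positive at once. The degree needed does not depend on their number.

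**Theorem 5.** Let $S=\{x\in\mathbb R^n:f_1(x)>0,\dots,f_r(x)>0\}$, where $\deg f_i\le k$ and $k\ge2$, and let $0\in\overline S$. Then $S$ is entered by a polynomial curve of degree at most $(2k-1)^n$. For $n=2$, degree $\lceil k^2/2\rceil+1$ suffices. For all $n,k\ge2$ there is such a set that requires degree at least $(k^n+1)/2$.

**Proof.** We may assume that $0\notin S$. The statement for $n=2$ is Assertion 6 applied to $f_1\cdots f_r$. For the lower bound take the system

$$0<x_{i+1}-x_i^k<x_n^k,\qquad i=1,\dots,n-1.$$

Its solution set is entered by the arc defined by $x_{i+1}-x_i^k=x_n^k/2$, $x_1=s$, and Assertion 1 applies.

We turn to the general upper bound. For nonempty $J\subseteq\{1,\dots,r\}$, let $V_J$ be the set of $x\in\mathbb C^n\setminus\{0\}$ at which all $f_i$, $i\in J$, take the same nonzero value. Multiply the $f_i$ by generic positive constants. Then $V_J$ is a generic fibre of a rational map to $\mathbb P^{|J|-1}$, so it is empty or has dimension at most $n+1-|J|$. By Assertion 2 there is a positive definite $H$ for which all the sets

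$$Z_J=\Bigl\{(x,\eta)\in V_J\times\mathbb C^J:\ \sum_{i\in J}\eta_if_i'(x)=Hx\Bigr\}$$

have dimension at most 1.

Maximize $\min_if_i$ on small ellipsoids $\langle Hx,x\rangle=\mathrm{const}$. This gives points of $S$ arbitrarily close to zero at which

$$\sum_{i\in J}\theta_if_i'(x)=\lambda Hx,\qquad\sum_{i\in J}\theta_i=1 \tag{5.1}$$

for some real $\theta_i,\lambda$, where $J$ is the set of indices attaining the minimum. For some fixed $J$, the set of these points is entered by an arc $\gamma$, injective on a complex disc.

Let $g(s)$ be the common value of $f_i(\gamma(s))$, $i\in J$. Then $g(0)=0$, and $N=\operatorname{ord}g$ is finite. By (5.1), $g'=\lambda\langle H\gamma,\gamma'\rangle$, so $\lambda\ne0$ for small $s>0$. The linear system $\sum\eta_if_i'(\gamma)=H\gamma$ is thus solvable for these $s$. Hence it has a meromorphic solution $\eta(s)$.

For small $c\ne0$, the roots of $g(s)=c$ give $N$ distinct solutions of the square system

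$$f_i(x)=c\quad(i\in J),\qquad\sum_{i\in J}\eta_if_i'(x)=Hx.$$

They are isolated, since $\dim Z_J\le1$. The system has $|J|$ equations of bidegree at most $(k,0)$ and $n$ equations of bidegree at most $(k-1,1)$ in $(x,\eta)$. The bihomogeneous Bézout bound gives

$$N\le\binom n{|J|}k^{|J|}(k-1)^{n-|J|}\le(2k-1)^n.$$

For small $s>0$ we have $f_i(\gamma(s))\ge g(s)$ for all $i$. Replacing $\gamma$ by its Taylor polynomial of degree $N$ changes these values by $O(s^{N+1})$, so the resulting curve enters $S$. ∎

**Remark 2.** Two gaps remain. For odd $k\ge3$, the planar upper bounds in Theorems 4 and 5 exceed our lower bound by one. Also, when only the total degree $d$ is prescribed, Corollary 1 determines the order $d^n$ of the largest $D(p)$ but not its leading coefficient. For $n=2$ the bounds are $d^2/8-O(d)$ and $d^2/4+O(d)$.
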